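# Typical entanglement entropy in energy shells of interacting spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average entanglement entropy of random pure states with fixed particle number is known through constant order in the volume $V$. The known derivations require a charge that is a sum of single-site terms, which excludes the energy of an interacting system. We extend the expansion to energy shells of fixed width for finite-range, translation-invariant Hamiltonians on a ring, with any number of additional on-site U(1) charges. The result holds at every nonzero temperature, provided that no nontrivial combination of time evolution and U(1) rotations acts as the identity. At subsystem fraction $f\le\frac12$, each constraint contributes $[f+\ln(1-f)]/2$, and the interaction contributes the thermal mutual information across a cut. At $f=\frac12$ we prove, for these random states, the $\sqrt V$ heat-capacity correction predicted by Murthy and Srednicki, and Page's term $-\frac12$ at infinite temperature. The closed formula has error $o(1)$ with one exception. For a sharp shell at $f=\frac12$ away from infinite temperature, we prove an error $o(\sqrt V)$ in general and $o(1)$ under a non-recurrence condition.

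## I. INTRODUCTION

### A. Entanglement at fixed particle number

Random pure states are the usual benchmark for entanglement in highly excited many-body systems. Page computed their average entanglement entropy in the absence of constraints [1]. Building on Refs. [2, 3], Bianchi, Hackl, Kieburg, Rigol, and Vidmar [4] treated $V$ two-level sites with $N=nV$ particles. For a subsystem of $fV$ sites with $f\le\frac12$, they found

$$
\begin{aligned}
\langle S_A\rangle_N={}&-[n\ln n+(1-n)\ln(1-n)]fV-\sqrt{\frac{n(1-n)}{2\pi}}\left|\ln\frac{1-n}{n}\right|\delta_{f,\frac12}\sqrt V\\
&+\frac{f+\ln(1-f)}2-\frac12\delta_{f,\frac12}\delta_{n,\frac12}+o(1).
\end{aligned}\tag{1}
$$

This expansion has since been extended to general local Hilbert spaces [5, 6] and to SU(2) symmetry [6, 7]. In all of these works the symmetry acts site by site.

### B. Energy conservation

The outlook of Ref. [4] points to ensembles with fixed energy. These have a different structure. The Hamiltonian contains a term that couples the subsystem $A$ to its complement $B$. This term neither commutes with the subsystem energies nor is small compared with a shell of fixed width. The shell is therefore not a direct sum of tensor products, and Page's formula cannot be applied block by block.

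Several predictions exist. From an ansatz for chaotic eigenstates, Murthy and Srednicki obtained a half-system correction proportional to the square root of the heat capacity, also for several conserved quantities [8]. In the middle of the spectrum, Huang conjectured a universal constant term [9]. Refs. [10, 11] model the energy by a U(1) charge and find numerically one copy of the constant in Eq. (1) per conserved quantity; see also Ref. [12].

Rigorous results include an $O(1)$ deficit from maximal entanglement for mid-spectrum eigenstates [13], and the equivalence of ensembles for subsystems much smaller than the system [14]. We are not aware of an earlier proof of the subleading terms for the energy shell of a general interacting chain. We give one here. It also identifies a boundary term that vanishes for on-site charges.

### C. Outline

Section II defines the ensemble and states the theorem. Section III computes the entropy of the averaged reduced state. Section IV passes from that state to random pure states. Section V verifies our main assumption for physical Hamiltonians, and Sec. VI concludes. The appendices contain the thermal estimates, a relative entropy calculation, and the evaluation of the square-root term.

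## II. PURE STATES IN AN ENERGY SHELL

### A. Statistical ensemble of states

Consider a ring of $V$ sites with local Hilbert space $\mathbb C^q$. Let $N^1,\dots,N^m$, with $m\ge0$, be commuting charges, each a translation-invariant sum of single-site Hermitian matrices with integer spectrum. Let $H=\sum_xh_x$, where the $h_x$ are translates of a Hermitian finite-range operator that commutes with every $N^i$.

We constrain $Q=(N^1,\dots,N^m,H)$ and set $r=m+1$. We also allow $Q=(N^1,\dots,N^m)$ with $r=m\ge1$. For an interval $J$ of $V_J$ sites, $Q_J$ retains the terms supported in $J$. Its components commute.

On the infinite chain, conjugation by $e^{it\cdot Q}$ defines automorphisms $\alpha_t$, labeled by $t\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^m\times\mathbb R^{r-m}$. We represent the angles in $[-\pi,\pi]$. Our standing assumption is that this action is faithful.

**(F)** $\alpha_t$ is not the identity for any $t\in\mathbb T\setminus\{0\}$.

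This assumption does not require quantum chaos.

Fix $\beta\in\mathbb R^r$. Let $\omega\propto e^{-\beta\cdot Q}$ be the Gibbs state of the ring and $\omega_\infty$ its thermodynamic limit. We write $\sigma(O)=\operatorname{Tr}\sigma O$, and denote the marginals of $\sigma$ by $\sigma_A,\sigma_B$. Let $n\in\mathbb R^r$ and $s$ be the densities of $Q$ and of entropy in $\omega_\infty$, and define

$$
\Sigma=\lim_{V\to\infty}\frac{\operatorname{Cov}_\omega(Q)}V,\qquad \mathcal C=\beta\cdot\Sigma\beta,\qquad b=\lim_{\ell\to\infty}\big[S(\omega_\infty|_{[1,\ell]})-s\ell\big].
$$

These limits exist (Appendix A). For $Q=H$, $\mathcal C$ is the heat capacity per site. The constant $b$ is the mutual information between two adjacent half-infinite chains.

Choose $Q^*\in\mathbb Z^m\times\mathbb R^{r-m}$ with $Q^*=Vn+O(1)$, and put

$$
\rho=\frac{\omega\,g(Q-Q^*)}{\operatorname{Tr}[\omega\,g(Q-Q^*)]},\qquad g(y)=\delta_{y_1,0}\cdots\delta_{y_m,0}\,\gamma(y_r).\tag{2}
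$$

The factor $\gamma$ is absent if $r=m$. Otherwise we consider two choices, both independent of $V$.

- **Sharp shell:** $\gamma(y)=e^{\beta_ry}\,\mathbf 1(|y|\le\Delta)$ with $\Delta>0$. Then $\rho$ is the normalized projector onto the subspace with $N^i=Q^*_i$ and $|H-Q^*_r|\le\Delta$.
- **Soft shell:** $\gamma\ge0$ is nonzero and has a smooth, compactly supported Fourier transform.

The random state is $\psi=x/\|x\|$, where $x$ is a centered complex Gaussian vector with covariance $\rho$. For a sharp shell, and for $r=m$, the state $\psi$ is Haar distributed in the constrained subspace. We denote its average entanglement entropy by $\langle S_A\rangle$.

One refinement uses a non-recurrence condition, in which $a(\tau)$ denotes evolution under $H$.

**(R)** Some Hermitian local operator $a$ that commutes with all $N^i$ satisfies $\limsup_{\tau\to\infty}\operatorname{Re}\omega_\infty(a(\tau)a)<\omega_\infty(a^2)$.

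### B. Average entanglement entropy

**Theorem.** *Assume (F). Let $A$ be an interval with either $V_A/V\to f\in(0,\frac12)$, or $V_A=V/2$ and $f=\frac12$. Put $Y=\beta\cdot(Q_A-Q_B)$. Then*

$$
\begin{aligned}
\langle S_A\rangle={}&sV_A+f\beta\cdot[\rho(Q)-Vn]+b+\frac r2\,[f+\ln(1-f)]\\
&-\frac12\,\delta_{f,\frac12}\big[\rho(|Y|)+\delta_{\beta,0}\big]+o(1).
\end{aligned}\tag{3}
$$

*If $f=\frac12$ and $\beta\ne0$, then*

$$
\frac12\rho(|Y|)=\sqrt{\frac{\mathcal CV}{2\pi}}+o(\sqrt V).\tag{4}
$$

*The error in Eq. (4) is $o(1)$ if $r=m$, if the shell is soft, or if the shell is sharp and (R) holds.*

The second term in Eq. (3) is bounded. It corrects for the offset between the mean charges of the shell and those of the Gibbs state. Fractions $f>\frac12$ follow from $S_A=S_B$.

For qubits with $Q=N$, we have $\beta=\ln[(1-n)/n]$, $\Sigma=n(1-n)$, and $b=0$. The theorem then gives every term of Eq. (1).

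## III. THE AVERAGED REDUCED STATE

Constants $C,c>0$ do not depend on $V$. A quantity is *negligible* if it is $O(V^{-k})$ for every $k$. We use $S(\sigma)=-\operatorname{Tr}\sigma\ln\sigma$ and $D(\sigma\|\tau)=\operatorname{Tr}\sigma(\ln\sigma-\ln\tau)$ also for unnormalized positive operators. For an interval $J$, define

$$
\nu_J=e^{-\beta\cdot Q_J}/Z_J,\qquad K_J=-\ln\nu_J,\qquad \xi_J=(Q_J-V_Jn)/\sqrt V.
$$

Thus $\nu_A$ is the Gibbs state of an isolated subsystem, whereas $\omega_A$ is a marginal of $\omega$.

### A. Thermal estimates

An operator is *quasi-local* at a set of sites if it equals $\sum_\ell O_\ell$, where $O_\ell$ is supported within distance $\ell$ of that set and $\|O_\ell\|\le C_Me^{-M\ell}$ for every $M$. With $Q_0=Q_A+Q_B$ and $\nu=\nu_A\otimes\nu_B$, define $F(t)$ by

$$
\omega\,e^{it\cdot Q}=\nu^{1/2}e^{it\cdot Q_0/2}\,F(t)\,e^{it\cdot Q_0/2}\nu^{1/2}.\tag{5}
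$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *(a) Uniformly for $t$ in compact sets, $F(t)$ and $F(t)^{-1}$ are quasi-local at the two cuts and Lipschitz in $t$. In particular, $c\nu\le\omega\le C\nu$.*

*(b) We have $\omega(Q)=Vn+o(1)$ and $S(\omega_A)=sV_A+b+o(1)$. Up to bounded scalars, $-\ln\omega=sV+\beta\cdot(Q-Vn)$ and $K_J=sV_J+\sqrt V\beta\cdot\xi_J$.*

**Lemma 2.** *Let $J$ be $A$ or $B$, with $V_J/V\to f_J$.*

*(a) If $O$ is supported within distance $V_J/4$ of the ends of $J$, then for every $k$, uniformly on compact subsets of $\mathbb T$,*
$$|\nu_J(e^{it\cdot Q_J}O)|\le C_k\|O\|(1+V|t|^2)^{-k}.$$

*(b) In the state $\nu_J$, all moments of $\xi_J$ converge to those of the centered Gaussian with covariance $f_J\Sigma$. For uniformly bounded $O$ supported within a fixed distance of the ends,*
$$\nu_J(e^{iu\cdot\xi_J}O)=e^{-f_Ju\cdot\Sigma u/2}\,\nu_J(O)+o(1).$$

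*(c) The matrix $\Sigma$ is positive definite, and $s>0$.*

Expanding an operator of range $\ell$ around the cuts in a product basis costs a factor $e^{O(\ell)}$. Parts (a) and (b) therefore extend to quasi-local operators. They also hold in operator norm when only one subsystem is traced out.

### B. The reduced state and its entropy

Let $\zeta$ be a centered Gaussian vector with covariance $f\Sigma$, and set

$$
\phi(\xi)=(1-f)^{-r/2}\exp\Big[-\frac{\xi\cdot\Sigma^{-1}\xi}{2(1-f)}\Big],\qquad G=\nu_A^{-1/2}\omega_A\nu_A^{-1/2}=\operatorname{Tr}_B[\nu_BF(0)].
$$

The factor $\phi$ is familiar from classical conditional limit theorems [15]. It reweights the covariance from $f\Sigma$ to $f(1-f)\Sigma$, so

$$
\mathbb E\,\phi(\zeta)=1,\qquad \mathbb E\,[\phi(\zeta)\ln\phi(\zeta)]=-\frac r2[f+\ln(1-f)].\tag{6}
$$

By Lemma 1, $G$ is quasi-local and $c\le G\le C$. Hence $\|[Q_A,G]\|\le C$. It follows that $G$ commutes, up to $o(1)$ in norm, with $e^{iu\cdot\xi_A}$ and with Schwartz functions of $\xi_A$.

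**Proposition 3.** *For any limiting fraction $f\in(0,1)$, in operator norm,*

$$
\nu_A^{-1/2}\rho_A\nu_A^{-1/2}=\phi(\xi_A)^{1/2}G\,\phi(\xi_A)^{1/2}+o(1).\tag{7}
$$

*The denominator in Eq. (2) is asymptotic to a positive multiple of $V^{-r/2}$. Consequently,*

$$
\rho_A\le C\nu_A,\qquad\rho_B\le C\nu_B,\qquad\rho\le CV^{r/2}\omega.\tag{8}
$$

*Proof.* Put $\mathcal N(g)=V^{r/2}\nu_A^{-1/2}\operatorname{Tr}_B[\omega g(Q-Q^*)]\nu_A^{-1/2}$. Suppose first that $g(y)=\int_{\mathbb T}\hat g(t)e^{it\cdot y}dt$, with $\hat g$ continuous and compactly supported. This covers soft shells and the case $r=m$. Equation (5) with $t=u/\sqrt V$ gives

$$
\mathcal N(g)=\int\hat g(t)\,e^{it\cdot(Vn-Q^*)}\,e^{iu\cdot\xi_A/2}\operatorname{Tr}_B[\nu_Be^{iu\cdot\xi_B}F(t)]\,e^{iu\cdot\xi_A/2}\,du.
$$

By Lemma 2(a), the integrand has norm at most $C(1+|u|^2)^{-r}$. For fixed $u$, Lemmas 1(a) and 2(b) show that it differs by $o(1)$ from $\hat g(0)e^{-(1-f)u\cdot\Sigma u/2}e^{iu\cdot\xi_A}G$. Therefore

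$$
\mathcal N(g)=\kappa(g)\,\phi(\xi_A)^{1/2}G\phi(\xi_A)^{1/2}+o(1),\qquad \kappa(g)=\frac{(2\pi)^{r/2}\hat g(0)}{\sqrt{\det\Sigma}}.\tag{9}
$$

For a sharp shell, choose a probability density $\vartheta$ with $\hat\vartheta\in C_c^\infty(-1,1)$. Put $\vartheta_T(y)=T\vartheta(Ty)$ and $\theta=\vartheta*(1+y^2)^{-2}$. For $T\ge1$ and a large constant $C$, the functions

$$
\gamma_\pm(y)=(\gamma*\vartheta_T)(y)\pm C\big[T^{-1}\theta(y)+\theta(T(y-\Delta))+\theta(T(y+\Delta))\big]\tag{10}
$$

satisfy $\gamma_-\le\gamma\le\gamma_+$. Their Fourier transforms are supported in $[-T,T]$ and bounded in $C^2$ uniformly in $T$. The corresponding $g_\pm$ have $\kappa(g_\pm)=\kappa(g)+O(1/T)$. Since $\mathcal N$ is monotone in $g$, taking $V\to\infty$ and then $T\to\infty$ proves Eq. (9) for sharp shells.

Finally, $\nu_A(\mathcal N(g))\to\kappa(g)>0$ by Lemma 2(b) and Eq. (6). This gives the normalization and Eq. (7). ∎

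To take the logarithm in Eq. (7), we must separate the boundary operator $G$ from the bulk fluctuation $\xi_A$. The following statement is proved in Appendix B.

**Proposition 4.** *Let $\chi\ge0$ be bounded and almost everywhere continuous on $\mathbb R^r$, with $\mathbb E\chi(\zeta)>0$. Suppose that $0\le\sigma\le C\nu_A$ and $\|\sigma-\chi(\xi_A)^{1/2}\omega_A\chi(\xi_A)^{1/2}\|_1\to0$. Then*

$$
D(\sigma\|\nu_A)=\mathbb E[\chi(\zeta)\ln\chi(\zeta)]+\mathbb E[\chi(\zeta)]\,D(\omega_A\|\nu_A)+o(1).
$$

Apply this with $\sigma=\rho_A$ and $\chi=\phi$. Since $S(\sigma)=\sigma(K_A)-D(\sigma\|\nu_A)$, we obtain

$$
S(\rho_A)=S(\omega_A)+\beta\cdot[\rho(Q_A)-\omega(Q_A)]-\mathbb E[\phi(\zeta)\ln\phi(\zeta)]+o(1).
$$

We have $\rho(Q)-\omega(Q)=O(1)$; for soft shells this follows from Eq. (9) applied to $y_rg(y)$. Both states are translation invariant, so $\rho(Q_A)-\omega(Q_A)=f[\rho(Q)-\omega(Q)]+o(1)$. Lemma 1(b) and Eq. (6) now give

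$$
S(\rho_A)=sV_A+f\beta\cdot[\rho(Q)-Vn]+b+\frac r2[f+\ln(1-f)]+o(1).\tag{11}
$$

## IV. AVERAGE OVER PURE STATES

### A. Gaussian vectors

For a vector $y$, write $y_A=\operatorname{Tr}_B|y\rangle\langle y|$ and $\mathcal S(y)=S(y_A)=S(y_B)$. Since $\ln\dim\mathcal H=O(V)$, Fannes' inequality lets us remove any subspace of negligible $\rho$-weight. This changes $\mathbb E\mathcal S(x)$ and $S(\rho_A)$ negligibly.

We use this to restrict a soft shell to $|H-Q_r^*|\le w:=V^{1/10}$. The bounds (8) remain valid, as does the trace-norm approximation of $\rho_A$ implied by Eq. (7). On the support of $\rho$ we now have $-\ln\omega=sV+O(w)$. Since $c\nu\le\omega\le C\nu$, it follows that

$$
\|\rho\|\le e^{-sV+Cw},\qquad \rho\big(e^{\pm(K_A+K_B-sV)}\big)\le e^{Cw}.\tag{12}
$$

In particular, $\operatorname{Var}\|x\|^2=\operatorname{Tr}\rho^2$ is negligible. The identity $\mathcal S(x)=\|x\|^2[\mathcal S(\psi)-\ln\|x\|^2]$ then gives $\langle S_A\rangle=\mathbb E\mathcal S(x)+o(1)$.

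The next lemma is a weighted form of the usual second-moment estimate for random states.

**Lemma 5.** *Let $y$ be a centered complex Gaussian vector with covariance $\tau$, where $\tau_B\le C\nu_B$. Then*

$$
0\le S(\tau_A)-\mathbb E\mathcal S(y)\le C'\big[\tau(e^{K_A-K_B})\big]^{1/2}.
$$

*Proof.* The lower bound is concavity. For $\sigma=\tau_A+\epsilon\nu_A$,

$$
S(\tau_A)-\mathbb E\mathcal S(y)=\mathbb E D(y_A\|\sigma)-D(\tau_A\|\sigma).
$$

Klein's inequality gives $D(\tau_A\|\sigma)\ge-\epsilon$. Expanding in the two eigenbases and using $\ln z\le z-1$ gives $D(y_A\|\sigma)\le\operatorname{Tr}y_A^2\sigma^{-1}-\operatorname{Tr}y_A$. By Wick's theorem,

$$
\mathbb E\operatorname{Tr}y_A^2\sigma^{-1}=\operatorname{Tr}\tau_A^2\sigma^{-1}+\tau(\sigma^{-1}\otimes\tau_B)\le\operatorname{Tr}\tau+C\epsilon^{-1}\tau(e^{K_A-K_B}).
$$

Optimizing over $\epsilon>0$ proves the claim. ∎

### B. Subsystems smaller than one half

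Let $\Pi=\mathbf 1(K_A\le sV_A+V^{3/4})$. By Eq. (8) and Lemma 2(b), $\rho(1-\Pi)$ is negligible. By Eq. (12),

$$
\rho(\Pi e^{K_A-K_B})\le e^{2sV_A+2V^{3/4}}\rho(e^{-K_A-K_B})\le e^{-(1-2f)sV+o(V)}.
$$

Lemma 5, applied to $\Pi x$, gives $\langle S_A\rangle=S(\rho_A)+o(1)$. Together with Eq. (11), this proves Eq. (3) for $f<\frac12$.

### C. Half the system, $\beta\ne0$

Here the fluctuations of $K_A$ decide which side is effectively smaller, as in the ansatz of Ref. [8]. Put $k_*=sV/2$ and $L=V^{1/5}$. The operators $K_A$ and $K_B$ commute, and $K_A-K_B=Y$. Their joint distribution in $\rho$ satisfies

$$
\rho(|K_A+K_B-2k_*|>L)\ \text{is negligible},\qquad \rho(|K_A-k_*|\le z)\le Cz/\sqrt V\quad(z\ge L).\tag{13}
$$

The first statement follows from Eq. (12). For the second, Eq. (8) and Esseen's concentration inequality give the bound $Cz\int_{|\lambda|\le1/z}|\nu_A(e^{i\lambda\beta\cdot Q_A})|\,d\lambda$, and Lemma 2(a) applies.

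Let $\Pi_1,\Pi_2,\Pi_3$ project onto $K_A<k_*-L$, $|K_A-k_*|\le L$, and $K_A>k_*+L$, respectively. We claim that

$$
\mathbb E\mathcal S(x)=\sum_{j=1}^3\mathbb E\mathcal S(\Pi_jx)+o(1).\tag{14}
$$

The decomposition $x_B=\sum_j(\Pi_jx)_B$ defines an ensemble of states on $B$ labeled by $j$. Guess the label by measuring $K_B$: set $j'=1$ if $K_B>k_*$, and $j'=3$ otherwise. Let $\epsilon_x$ be the error probability in the state $x/\|x\|$. The Holevo quantity of the ensemble lies between the mutual information $I(j:j')$ and the Shannon entropy $\mathsf H(j)$. Together with Fano's inequality, this gives

$$
0\le\sum_j\mathcal S(\Pi_jx)-\mathcal S(x)\le\|x\|^2\,\mathsf H(j|j')\le3\|x\|^2\sqrt{\epsilon_x}.
$$

By Eq. (13), $\mathbb E[\|x\|^2\epsilon_x]\le CL/\sqrt V$. The Cauchy–Schwarz inequality proves Eq. (14).

*Middle block.* Put $\tau=\Pi_2\rho\Pi_2$ and $p=\operatorname{Tr}\tau\le CL/\sqrt V$. On $\mathcal H_A$, the projector $\Pi_2$ has rank at most $e^{k_*+L}$. Hence $\mathbb E\mathcal S(\Pi_2x)\le p(k_*+L)-p\ln p$.

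For a lower bound, Eqs. (8) and (12) give

$$
\mathbb E\operatorname{Tr}(\Pi_2x)_A^2=\operatorname{Tr}\tau_A^2+\operatorname{Tr}\tau_B^2\le C\rho\big(\Pi_2[e^{-K_A}+e^{-K_B}]\big)\le e^{-k_*+L+Cw}.
$$

Using $-z\ln z\ge-z\ln a-z^2/a$ with $a=e^{-k_*+2L}$, we get $\mathbb E\mathcal S(\Pi_2x)\ge p(k_*-2L)-o(1)$. Since $pL\to0$,

$$
\mathbb E\mathcal S(\Pi_2x)=k_*\rho(\Pi_2)+o(1).
$$

*Outer blocks.* By Eq. (12), both $\rho(\Pi_1e^{K_A-K_B})$ and $\rho(\Pi_3e^{K_B-K_A})$ are at most $e^{-2L+Cw}$. Apply Lemma 5 to the first block, and to the third block with $A$ and $B$ exchanged. Up to $o(1)$, their average entropies equal those of

$$
\sigma_1=\Pi_1\rho_A\Pi_1\le C\nu_A,\qquad \sigma_3=\operatorname{Tr}_A[\Pi_3\rho\Pi_3]\le C\nu_B.
$$

By Eq. (13), replacing $\Pi_3$ by $\mathbf 1(K_B\le k_*)$ changes $\sigma_3$ by $o(1)$ in trace norm. Proposition 4 therefore applies on both sides, with $\chi(\xi)=\phi(\xi)\mathbf 1(\beta\cdot\xi<0)$. The function $\phi$ is even, and $B$ is a translate of $A$. Hence both $D(\sigma_1\|\nu_A)$ and $D(\sigma_3\|\nu_B)$ equal $\frac12D(\rho_A\|\nu_A)+o(1)$.

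Adding the three blocks gives

$$
\langle S_A\rangle=\rho(\Pi_1K_A+\Pi_2k_*+\Pi_3K_B)-D(\rho_A\|\nu_A)+o(1).
$$

Outside the negligible event in Eq. (13), the observable in the first term differs from $\min(K_A,K_B)$ by at most $2L\Pi_2$. Moreover, $\rho(K_A)=\rho(K_B)$. Thus

$$
\langle S_A\rangle=S(\rho_A)-\tfrac12\rho(|Y|)+o(1),
$$

which proves Eq. (3) in this case. Equation (4) and its refinement are proved in Appendix C.

### D. Half the system, $\beta=0$

Let $d=q^{V/2}$, let $W$ be the $d\times d$ coefficient matrix of $\sqrt d\,x$, and write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Then

$$
\mathbb E\mathcal S(x)=\ln d-\mathbb E\operatorname{tr}[WW^\dagger\ln WW^\dagger]+o(1).
$$

We use Theorem 2.7 of Ref. [16]. It applies to a centered Gaussian matrix with arbitrary covariance. Let $m_k$ be the sum of the noncrossing Wick pairings in $\mathbb E\operatorname{tr}(WW^\dagger)^k$. Then

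$$
\big|[\mathbb E\operatorname{tr}(WW^\dagger)^k]^{1/2k}-m_k^{1/2k}\big|\le2k^{3/4}\big[\|\operatorname{Cov}W\|\max(\|\mathbb EWW^\dagger\|,\|\mathbb EW^\dagger W\|)\big]^{1/4}.
$$

By Eq. (8), the bracket on the right is at most $CV^{r/2}/d$, which tends to zero.

Let $M_k$ and $M'_k$ be the matrix-valued noncrossing sums for $(WW^\dagger)^k$ and $(W^\dagger W)^k$. Pairing the first factor gives

$$
M_k=\sum_{j=0}^{k-1}\mathcal E(M_j')M_{k-1-j},\qquad \mathcal E(O)=\mathbb E[WOW^\dagger]=d\operatorname{Tr}_B[O^{T}\rho],
$$

with an analogous recursion for $M_k'$. By Eq. (8), $\mathcal E$ is uniformly bounded in both operator norm and trace norm.

Now $\rho(|\xi_A+\xi_B|^2)\to0$, and $\phi$ is even and Lipschitz. Also $G=1$ in Eq. (7). Therefore, in normalized trace norm,

$$
d\operatorname{Tr}_B[\phi(\xi_B)^j\rho]=\phi(\xi_A)^j\,d\rho_A+o(1)=\phi(\xi_A)^{j+1}+o(1).
$$

The same holds with the subsystems exchanged. Induction gives $M_k=\mathrm{Cat}_k\,\phi(\xi_A)^k+o(1)$ and $(M_k')^T=\mathrm{Cat}_k\,\phi(\xi_B)^k+o(1)$ in this norm, with bounded operator norms. Here $\mathrm{Cat}_k$ is the $k$th Catalan number.

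The mean spectral moments of $WW^\dagger$ thus converge to those of the bounded random variable $\lambda\phi(\zeta)$. The factor $\lambda$ is independent of $\zeta$ and has the Marčenko–Pastur law of ratio one, for which $\mathbb E\lambda=1$ and $\mathbb E\lambda\ln\lambda=\frac12$. Hence

$$
\mathbb E\operatorname{tr}[WW^\dagger\ln WW^\dagger]\to\mathbb E[\phi(\zeta)\ln\phi(\zeta)]+\tfrac12.
$$

Since $s=\ln q$ and $b=0$ at $\beta=0$, Eq. (6) completes the proof of Eq. (3). ∎

## V. RELATION TO PHYSICAL HAMILTONIANS

### A. Number-conserving chains

Let $q=2$ and $Q=(N,H)$, and suppose that the one-particle dispersion $\varepsilon(k)$ above the vacuum is not constant. Then (F) holds for arbitrary interactions. Indeed, $\alpha_t$ acts on one-particle excitations by $e^{i[t_1+t_2\varepsilon(k)]}$. This equals one for all $k$ only if $t=0$ in $\mathbb T$.

This covers the XXZ chain and the chaotic hard-core boson model of Ref. [4]. At half filling and $\beta=0$, a Haar-random state in a sharp shell has half-system entropy

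$$
\langle S_A\rangle=\frac V2\ln2-\frac12+\Big(\frac12-\ln2\Big)+o(1).
$$

This lies $(\ln2-\frac12)/2\approx0.0966$ below Eq. (1), in agreement with the two-charge model of Ref. [11].

### B. Chains with energy conservation only

Let $Q=H$, and let $\operatorname{tr}$ be the normalized trace. For traceless $h$, define the polynomials $\kappa_j(h)=\lim V^{-1}\operatorname{tr}H^j$, $j=2,3$.

**Proposition 6.** *Consider a finite-dimensional real vector space of traceless densities $h$ on which $\kappa_3^2/\kappa_2^3$ is not constant. Then (F) holds for almost every $h$.*

*Proof.* By Euler's identity, the gradients of $\kappa_2$ and $\kappa_3$ are linearly independent outside a proper algebraic cone. Assumption (F) fails exactly when a nonzero multiple of $h$ lies in $\mathcal Z=\{h:\alpha_1^h=\mathrm{id}\}$. It therefore suffices to show that, outside that cone, $\mathcal Z$ lies locally in a submanifold of codimension two.

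At $h\in\mathcal Z$, the derivative of $\alpha_1^h(a)$ in a direction $k$ is $i\sum_x[\bar k_x,a]$, where $\bar k_x=\int_0^1\alpha^h_\tau(k_x)\,d\tau$. Suppose it vanishes for all single-site $a$, and hence for all local $a$.

Every traceless local operator is a sum of commutators, and $\bar k_x$ is traceless. Thus $\sum_x\operatorname{tr}(\bar k_xO)=0$ for every local $O$. Taking $O=h_0$ and $O=h_0h_y$, and using translation invariance, gives $\operatorname{tr}(\bar k_0H)=\operatorname{tr}(\bar k_0H^2)=0$. The sums converge absolutely by quasi-locality.

Since $H$ is conserved, these two quantities equal $\frac12\partial_k\kappa_2$ and $\frac13\partial_k\kappa_3$. The kernel of the derivative therefore has codimension at least two, and the implicit function theorem applies. ∎

For the mixed-field Ising chain, $h_x=J\sigma^z_x\sigma^z_{x+1}+B_\perp\sigma^x_x+B_\parallel\sigma^z_x$, we have $\kappa_2=J^2+B_\perp^2+B_\parallel^2$ and $\kappa_3=6JB_\parallel^2$. The theorem thus applies for almost all couplings.

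## VI. SUMMARY AND OUTLOOK

Under assumption (F), the fixed-particle-number expansion extends to energy shells of interacting chains. Each constraint contributes the same constant $[f+\ln(1-f)]/2$. The interaction adds the boundary term $b$, and the heat capacity determines the half-system term of order $\sqrt V$.

One statement remains conditional. For a sharp shell at $f=\frac12$ and $\beta\neq0$, Eq. (3) holds with error $o(1)$, but we evaluate $\rho(|Y|)$ to that precision only under (R). This condition holds whenever the connected autocorrelation of one nonscalar, neutral local observable decays to zero. We have not proved it for a nonintegrable chain, and we do not know whether it is necessary.

The theorem concerns random superpositions within a shell. Whether individual chaotic eigenstates have the same constant term is a separate question.

## APPENDIX A: THERMAL ESTIMATES

### 1. Locality and clustering

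We use three published results for finite-range interactions in one dimension.

- **Complex time [17].** Uniformly in the volume and for $z$ in compact subsets of $\mathbb C$, conjugation by $e^{zH}$ preserves quasi-locality. If $H-H'$ is local, then $e^{zH}e^{-zH'}$ is quasi-local at its support. Translation invariance is not required, so folding extends both statements to rings.
- **Real time [18].** For local $a$, the operator $a(\tau)$ is within $Ce^{-c\ell}$ of one supported at distance at most $C|\tau|+\ell$ from $a$.
- **Clustering [19].** Consider the Gibbs state $\sigma$ of a translation-invariant interaction on a finite interval, at any nonzero temperature. For consecutive subintervals $I_1,I_2,I_3$, the mutual information between $I_1$ and $I_3$ is at most $Ce^{-c|I_2|}$, uniformly in their lengths. By Pinsker's inequality, the same type of bound holds for $\|\sigma_{I_1I_3}-\sigma_{I_1}\otimes\sigma_{I_3}\|_1$.

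Restoring the interaction across a bond transforms a Gibbs state by $\sigma\mapsto E\sigma E^\dagger$, where $E$ and $E^{-1}$ are quasi-local at that bond. Truncating $E$ and applying clustering has two consequences.

(i) On a ring, observables on two arcs at distance $\ell$ have covariance at most $Ce^{-c\ell}$ times their norms. To see this, cut the ring inside each arc and apply the trace-norm bound to both resulting chains.

(ii) The marginal on an interval with a buffer of $\ell$ sites on each side is within $Ce^{-c\ell}$, in trace norm, of the marginal of $\omega_\infty$. To see this, cut at the outer ends of the buffers. The same comparison shows that $\omega_\infty$ exists.

It follows that $\omega(Q)=Vn+o(1)$ and $\nu_J(Q_J)=V_Jn+O(1)$. The corresponding covariances are $V\Sigma+O(1)$ and $V_J\Sigma+O(1)$. For $V_A=V/2$, we also have $\omega(Y^2)=\mathcal CV+O(1)$.

*Proof of Lemma 1.* With $z=\beta-it$,
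$$F(t)=(Z_AZ_B/Z)\,e^{z\cdot Q_0/2}e^{-z\cdot Q}e^{z\cdot Q_0/2},$$
where $Z$ is the partition function of the ring. The on-site charges cancel. The logarithm of the prefactor is bounded because $Q-Q_0$ is bounded. The complex-time estimate and Cauchy's formula prove (a).

The quantity $\ln Z_J$ is additive in the length up to $O(1)$, and is therefore linear up to $O(1)$. Let $S_\ell$ be the entropy of $\ell$ consecutive sites in $\omega_\infty$. The bounds $c\nu_A\le\omega_A\le C\nu_A$ are uniform in both lengths, so
$$S_\ell=\ell\beta\cdot n+\ln Z_{[1,\ell]}+O(1)=s\ell+O(1).$$
By strong subadditivity, the bounded sequence $S_\ell-s\ell$ is concave, so it converges to a limit $b$. Property (ii) and Fannes' inequality give $S(\omega_A)=S_{V_A}+o(1)$. This proves (b). ∎

### 2. Decay of characteristic functions

*Proof of Lemma 2(a).* Put $\sigma=\nu_J$ and $U=e^{it\cdot Q_J}$. For local operators $a,a'$ with translates $a_x,a_x'$, define

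$$
\eta_x=a_xa_x'-a_x'(\sigma U)a_x(\sigma U)^{-1}.
$$

Cyclicity of the trace gives two identities:

$$
\sigma(UX\eta_x)=0\quad\text{if }[X,a_x]=0,\qquad \sigma(\eta_x)=\sigma\big((a_x-Ua_xU^\dagger)a_x'\big).\tag{A1}
$$

For $x$ in the middle third of $J$, the second quantity is exponentially close to $\mu=\omega_\infty((a-\alpha_t(a))a')$. The $\eta_x$ are uniformly bounded and have exponential tails outside a range $\ell=O(1)$.

Choose $k$ intervals in the middle third, with lengths and separations proportional to $V$. Average $\eta_x$ over the $j$th interval. Truncate this average, with exponentially small error, to an operator $\bar\eta_j$, keeping the $k$ supports at mutual distances proportional to $V$. Set $P=\prod_j(\bar\eta_j-\mu)$.

The factors of $P$ commute. By Eq. (A1), every term of $\sigma(UOP)$ that contains some $\bar\eta_j$ is exponentially small. Clustering gives $\sigma(P^\dagger P)\le C_k(\ell/V)^k$. The Cauchy–Schwarz inequality now yields

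$$
|\mu|^k\,|\sigma(UO)|\le C_k\|O\|(\ell/V)^{k/2}.\tag{A2}
$$

It remains to bound $\mu$ from below. The state $\omega_\infty$ is faithful, being a KMS state of a simple C\*-algebra. By (F), each $t\ne0$ therefore has a pair $a,a'$ with $\mu\ne0$.

Likewise, for each direction at $t=0$, some pair has a nonzero directional derivative of $\mu$. Otherwise a one-parameter subgroup would act trivially. By compactness, finitely many pairs suffice to ensure $\max|\mu|\ge c|t|$ on a given compact set. Equation (A2) proves the claim. ∎

We also need a long-time version. Assume (R) and $V_A=V/2$. There is a constant $t_0$ such that

$$
\omega(e^{it\cdot Q}e^{i\lambda Y})\ \text{is negligible, uniformly for}\quad t_0\le|t_r|\le V^{3/4},\quad|\lambda|\le V^{-1/5}.\tag{A3}
$$

To prove this, repeat the argument with $\sigma=\omega$, $U=e^{it\cdot Q}e^{i\lambda Y}$, and $O=1$. Place the intervals inside $A$, and take $a=a'$ from (R). Then $\mu=\omega_\infty(a^2)-\omega_\infty(a(t_r+\lambda\beta_r)a)$ has real part at least $c$. The Lieb–Robinson bound gives $\ell\le CV^{3/4}$, so Eq. (A2) implies Eq. (A3).

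### 3. Cumulants

We use the standard cumulant method [20]. Define the joint cumulant of $k$ local terms of $Q$ by the usual sum over partitions, keeping the operator order within each block.

Suppose the supports split into two groups lying on arcs at distance $\ell$. The cumulant vanishes if all moments factorize between the groups. Clustering therefore bounds it by $(Ck)^ke^{-c\ell}$.

On an interval, take $\ell$ to be the largest gap between consecutive positions. On a ring, take the second largest. At most $Vk!(\ell+1)^{k-1}$ tuples have a given value of $\ell$. Hence

$$
\sum_{x_1,\dots,x_k}|\text{cumulant}|\le V(Ck)^{3k}.\tag{A4}
$$

*Proof of Lemma 2(b) and (c).* Equation (A4) shows that the cumulants of $\xi_J$ of order at least three vanish in the limit. This gives convergence of moments and of distributions. Removing the terms within distance $V^{1/4}$ of the ends changes $\xi_J$ by $o(1)$ in norm. Clustering then factorizes the expectation with $O$, which proves (b).

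Parts (a) and (b) imply $e^{-f_Ju\cdot\Sigma u/2}\le C/(1+|u|^2)$, so $\Sigma>0$ for every $\beta$. If $\beta=0$, then $s=\ln q$. Otherwise, the entropy of the Gibbs state at $\lambda\beta$ has $\lambda$-derivative $-\lambda\operatorname{Var}(\beta\cdot Q)$. Fatou's lemma gives $s\ge\int_1^2\lambda\,\beta\cdot\Sigma(\lambda\beta)\beta\,d\lambda>0$. ∎

## APPENDIX B: PROOF OF PROPOSITION 4

Write $\nu=\nu_A$ throughout this appendix.

### 1. Reduction to smooth weights

For normalized states, Frenkel's formula [21] reads

$$
D(\sigma\|\nu)=\int_1^\infty\big[\lambda^{-1}\operatorname{Tr}(\sigma-\lambda\nu)_++\lambda^{-2}\operatorname{Tr}(\nu-\lambda\sigma)_+\big]d\lambda.
$$

If $\sigma\le C\nu$, the first term vanishes for $\lambda>C$. The second is at most $\lambda^{-2}$. Thus $D(\cdot\|\nu)$ is uniformly continuous in trace norm on this set, with a modulus independent of the dimension, as in Ref. [22]. Rescaling extends this to operators whose trace is bounded away from zero.

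By Lemma 2(b) and $\omega_A\le C\nu$, approximating $\chi^{1/2}$ in the Gaussian $L^2$ norm approximates $\chi(\xi_A)^{1/2}\omega_A\chi(\xi_A)^{1/2}$ in trace norm as $V\to\infty$. We may therefore assume that $\chi$ is smooth, strictly positive, and constant outside a compact set. We may also assume that

$$
\sigma=\nu^{1/2}\Phi\nu^{1/2},\qquad \Phi=\chi(\xi_A)^{1/2}G\chi(\xi_A)^{1/2}.
$$

Choose $c_0,C_0>0$ that bound both $\Phi$ and all scalar multiples $\chi(\zeta)G$ from below and above.

### 2. Resolvent expansion

We work in Hilbert–Schmidt space, where operators act by left multiplication. Put $\Omega=\nu^{1/2}$ and $\mathsf RX=\nu X\nu^{-1}$. The relative modular operator $X\mapsto\sigma X\nu^{-1}$ is $\mathsf T=\mathsf R^{1/2}\Phi\mathsf R^{1/2}$, and $D(\sigma\|\nu)=\langle\Omega,\mathsf T\ln\mathsf T\,\Omega\rangle$ [23].

Use the identity $z\ln z=\int_0^\infty[z/(1+\lambda)-1+\lambda/(z+\lambda)]\,d\lambda$. Since $\mathsf R\Omega=\Omega$, it gives

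$$
D(\sigma\|\nu)=\int_0^\infty\Big[\frac{\nu(\Phi)}{1+\lambda}-1+\lambda\langle\Omega,(\Phi+\lambda\mathsf R^{-1})^{-1}\Omega\rangle\Big]d\lambda.\tag{B1}
$$

The scalar integrand is bounded by $(1+z)^2/(1+\lambda)^2$, and $\|\mathsf T\Omega\|=\|\Omega\Phi\|\le C_0$. Hence the integrand of Eq. (B1) is bounded by $C/(1+\lambda)^2$, and it suffices to work at fixed $\lambda$.

With $\mathsf B=(C_0+\lambda\mathsf R^{-1})^{-1}$,

$$
(\Phi+\lambda\mathsf R^{-1})^{-1}=\sum_{k\ge0}[\mathsf B(C_0-\Phi)]^k\,\mathsf B.
$$

The series converges with ratio at most $1-c_0/C_0$. It is therefore enough to treat a fixed word $\mathsf W(\Phi)$ in the letters $\mathsf B$ and $\Phi$. Suppose it contains $j$ letters $\Phi$. The operator $\chi(\xi_A)^{1/2}$ commutes with $\mathsf B$ exactly, and with $G$ up to $o(1)$. Thus

$$
\langle\Omega,\mathsf W(\Phi)\Omega\rangle=\langle\Omega,\chi(\xi_A)^j\mathsf W(G)\Omega\rangle+o(1).\tag{B2}
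$$

### 3. Independence of boundary and bulk

We claim that $\mathsf W(G)\Omega$ can be approximated to any fixed accuracy by a vector $a\Omega$, where $a$ is supported near the ends of $A$, and its norm and range are bounded independently of $V$.

Multiplication by $G$ preserves this property, because $G$ is quasi-local. For $\mathsf B$, note that $(C_0+\lambda e^{-z})^{-1}(1+z^2)^{-1}$ and its derivative are square integrable. This function therefore has an integrable Fourier transform $k(\tau)$. Since $\ln\mathsf R=-[K_A,\cdot\,]$,

$$
\mathsf B\,a\Omega=\int k(\tau)\,\nu^{i\tau}\big(a+[K_A,[K_A,a]]\big)\nu^{-i\tau}\,\Omega\,d\tau.
$$

Truncating the integral and using locality of the evolution proves the claim.

By Lemma 2(b), the right side of Eq. (B2) now equals

$$
\mathbb E[\chi(\zeta)^j]\langle\Omega,\mathsf W(G)\Omega\rangle+o(1)=\mathbb E\langle\Omega,\mathsf W(\chi(\zeta)G)\Omega\rangle+o(1).
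$$

Resumming Eq. (B1) gives $D(\sigma\|\nu)=\mathbb E\,D(\chi(\zeta)\omega_A\|\nu)+o(1)$. Since $\chi(\zeta)$ is a scalar, this is the assertion. ∎

## APPENDIX C: THE SQUARE-ROOT TERM

Here $V_A=V/2$, $\beta\ne0$, and $L=V^{1/5}$. We return to the untruncated state (2), which changes $\rho(|Y|)$ negligibly.

### 1. Leading order

By Proposition 3 and Lemma 2(b), the distribution of $\xi_A$ in $\rho$ converges to the centered Gaussian with covariance $\Sigma/4$. Also $\xi_A+\xi_B\to0$ in mean square. Hence $Y/\sqrt V=\beta\cdot(\xi_A-\xi_B)$ converges in distribution to a Gaussian of variance $\mathcal C$. Its moments are bounded by Eq. (8). This proves Eq. (4).

### 2. First correction to the Gaussian

Put $X_1=u\cdot[Q-\omega(Q)]/\sqrt V$ and $X_2=vY/\sqrt V$. Let $R=|u|+|v|$ and $M=\lfloor V^{1/10}\rfloor$. We show that for $R\le M^{1/4}$, up to a negligible additive error,

$$
\omega(e^{iX_1}e^{iX_2})=e^{-(u\cdot\Sigma u+\mathcal Cv^2)/2}\Big[1+\frac{P_3(u,v)}{\sqrt V}+O\Big(\frac{1+R^6}V\Big)\Big].\tag{C1}
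$$

Here $P_3$ is a cubic form with bounded coefficients that is odd in $u$.

Let $\varphi(z)=\omega(e^{izX_1}e^{izX_2})$, and let $\Lambda$ be the Taylor polynomial of $\ln\varphi$ of degree $2M$. It has no linear term. By Eq. (A4), its $k$th coefficient is bounded by $V^{1-k/2}(Ck)^{3k}R^k$. For $|z|R\le\sqrt M$, the resulting bounds on the terms decrease geometrically, so $|\Lambda(z)|\le CM$.

Cauchy's estimate bounds the $k$th coefficient of $e^\Lambda$ by $e^{CM}(R/\sqrt M)^k$. For $k\le2M$, these are also the coefficients of $\varphi$. Setting $u=0$ or $v=0$ gives

$$
\omega(X_i^{2j})\le(2j)!\,e^{CM}(R/\sqrt M)^{2j}\qquad(j\le M).
$$

By the Cauchy–Schwarz inequality, $|\varphi^{(M)}(z)|/M!\le e^{C'M}(R/\sqrt M)^M$ for real $z$. Comparing Taylor expansions shows that $\varphi(1)-e^{\Lambda(1)}$ is negligible for $R\le M^{1/4}$.

Translation by $V/2$ fixes $Q$ and $\omega$ and reverses the sign of $Y$. Thus $\Lambda$ is even in $v$. Its quadratic part has no mixed term, and its cubic part is odd in $u$. Expanding $e^{\Lambda(1)}$ with the covariances from Appendix A proves Eq. (C1).

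### 3. Characteristic function in the shell

Let $\lambda=v/\sqrt V$ with $|\lambda|\le1/L$, and let $t=u/\sqrt V$. By Eq. (5),

$$
\omega(e^{it\cdot Q}e^{i\lambda Y})=\operatorname{Tr}\big[\big(\nu_Ae^{i(t+\lambda\beta)\cdot Q_A}\otimes\nu_Be^{i(t-\lambda\beta)\cdot Q_B}\big)F(t)\big].
$$

For $t$ in a compact set, Lemma 2(a) makes this negligible when $R>M^{1/4}$.

Suppose that $r=m$ or that the shell is soft. Insert the Fourier representation of $g$ and use Eq. (C1). Expand $\hat g(t)e^{it\cdot[\omega(Q)-Q^*]}$ to first order at $t=0$. All terms of order $V^{-1/2}$ are odd in $u$ and integrate to zero. Uniformly for $|\lambda|\le1/L$, this leaves

$$
V^{r/2}\omega\big(g(Q-Q^*)e^{i\lambda Y}\big)=\kappa(g)e^{-\mathcal Cv^2/2}+O(1/V).\tag{C2}
$$

For a sharp shell under (R), take $T=V^{3/4}$ in Eq. (10). By Eq. (A3), the additional range of $t$ contributes negligibly, so Eq. (C2) holds for $g_\pm$. Suppressing the argument $Q-Q^*$, positivity gives

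$$
|\omega((g_+-g)e^{i\lambda Y})|\le\omega(g_+-g_-)=O(V^{-r/2}/T).
$$

In all three cases we conclude that, with $\epsilon=V^{-3/4}$,

$$
\delta(v):=\rho\big(\cos(vY/\sqrt V)\big)-e^{-\mathcal Cv^2/2}=O(\epsilon)\qquad(|v|\le\sqrt V/L).
$$

### 4. Resulting formula

The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\lambda y)\lambda^{-2}d\lambda$ gives

$$
\rho(|Y|)-\sqrt{2\mathcal CV/\pi}=-\frac{2\sqrt V}\pi\int_0^\infty\frac{\delta(v)}{v^2}\,dv.
$$

The fourth moment of $Y/\sqrt V$ is bounded, so $\delta(v)=\delta''(0)v^2/2+O(v^4)$. Evaluating this at $v=\epsilon^{1/4}$ shows that $\delta''(0)=O(\epsilon^{1/2})$. Thus $|\delta(v)|\le C\min(\epsilon^{1/2}v^2,\epsilon)$ for $0\le v\le\sqrt V/L$. This range contributes $O(\sqrt V\epsilon^{3/4})=O(V^{-1/16})$.

In the remaining range the Gaussian term is negligible, and

$$
\Big|\int_{1/L}^\infty\frac{\cos\lambda y}{\lambda^2}\,d\lambda\Big|\le\min\Big(L,\frac{2L^2}{|y|}\Big).
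$$

By Eq. (13), $\rho(|Y|\le z)\le Cz/\sqrt V$ for $z\ge L$. The expectation of the last bound is therefore $O(L^2V^{-1/2}\ln V)=o(1)$. This proves Eq. (4) with error $o(1)$ in the stated cases, and completes the proof of the theorem. ∎
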